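# An entropy lower bound on the torque needed for contraction of flexible-joint robots: virtual versus actual contraction

Claude

*Autonomous unpublished manuscript*

**Summary.** Virtual contraction based control (v-CBC) makes an auxiliary copy of a flexible-joint robot (FJR) contractive. We ask what it costs to make the robot itself contractive. We consider revolute FJRs with block-diagonal inertia and linear springs, started at speeds up to $v$. If the geodesic flow of the link inertia has positive topological entropy, then no controller with peak motor torque $O(v^{4-a})$, $a>0$, keeps the sensitivity to initial conditions polynomial in $v$. In particular, no such controller admits a polynomially conditioned contraction metric. With gains tuned to $v$, torque $O(v^4)$ suffices for contraction in such a metric, and $O(v^3)$ suffices for virtual contraction. The entropy hypothesis is $C^2$-generic for two or more joints. We verify it for planar three-link arms with a slightly unbalanced last link, and for these we find the least torque up to a factor $\log^2v$. For two-joint serial arms, planned inputs give polynomial sensitivity with torque $O(v^3)$.

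**Keywords:** flexible-joint robots, contraction, virtual control systems, topological entropy, fundamental limitations

## 1 Introduction

Tracking controllers for FJRs largely follow two routes. In Spong [2] the nonlinear dynamics are cancelled by feedback linearization. Passivity-based designs, compared in Brogliato et al. [3], retain the Coriolis forces and exploit their skew-symmetry, as Slotine and Li [4] did for rigid robots. Reyes-Báez, van der Schaft, Jayawardhana and Pan [1] formulate the second route in terms of contraction [5] of a virtual system [6]. Their controllers make a virtual copy of the robot contractive, and the actual robot then converges to the reference. Their result does not say that neighbouring motions of the actual robot stay together during the transient.

It is natural to try to remove the word "virtual". There is no qualitative obstruction, since these robots are globally feedback linearizable, and Manchester and Slotine [7] show that such systems have control contraction metrics. The closest comparison of the two notions that we know is Wang, Tóth and Manchester [8, Example 7]. It exhibits a virtually contracting system with an invariant set that no input can leave. That mechanism is absent in FJRs.

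In this work we show that the obstruction is quantitative. When the free motion of the links is chaotic, polynomially conditioned contraction from speed $v$ requires torque $v^{4-o(1)}$, which is the exponent of high-gain feedback linearization. Virtual contraction is achieved with $O(v^3)$. The lower bound covers static, dynamic and open-loop controllers with arbitrary gains.

Other known limitations concern different quantities. Sussmann and Kokotović [9] study peaking under fast stabilization, and invariance entropy [10] bounds data rates. Ott, Grebogi and Yorke [11] show that small inputs can stabilize an orbit of a chaotic system, so chaos alone does not force large inputs for stabilization. Our proof combines inverse shadowing [12,13] with the counting argument behind Kushnirenko's entropy inequality [14]. To our knowledge, the resulting torque bound and the separation of the two notions by torque are new.

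Section 2 collects the tools, and Section 3 states the problem. Section 4 contains the lower bound and the controller designs. Section 5 treats planar arms, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Entropy and Lyapunov regularity

Let $\Phi$ be a smooth diffeomorphism with a compact invariant set of positive topological entropy. Write $B_N(y,\rho)$ for the points of this set whose iterates $0,\dots,N$ stay within $\rho$ of those of $y$. We use two standard facts.

**(F1)** By the variational principle [14] and the Brin–Katok formula [15], there are an ergodic probability measure $\nu$ on this set, constants $h>0$, $\rho\in(0,\frac12)$ and $N_0$, and a set $\Gamma_0$ of positive measure such that
$$\nu(B_N(y,3\rho))\le e^{-hN}\qquad(y\in\Gamma_0,\ N\ge N_0).$$

**(F2)** Put $\Phi_{k,j}=D\Phi^{k-j}(\Phi^jy)$. By the Oseledets–Pesin theorem [16], almost every orbit carries complementary invariant projections $P_j^+,P_j^-$, belonging to the positive and the nonpositive exponents. For each $\eta>0$ there is a finite measurable $C_\eta(y)$ with
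$$\|\Phi_{k,j}P_j^-\|\le C_\eta e^{\eta k}\quad(0\le j\le k),\qquad \|\Phi_{k,j}P_j^+\|\le C_\eta e^{\eta j}\quad(0\le k\le j).$$

The equation $w_{k+1}=\Phi_{k+1,k}w_k+e_k$, $0\le k<N$, has the solution
$$w_k=\sum_{j=1}^{k}\Phi_{k,j}P_j^-e_{j-1}-\sum_{j=k+1}^{N}\Phi_{k,j}P_j^+e_{j-1}.\tag{1}$$
In the maximum norms, this solution operator has norm at most $C_\eta Ne^{\eta N}$. On a compact hyperbolic set the sums are geometric, and the norm is bounded independently of $N$.

### 2.2 Inverse shadowing

The following is a finite-time form of the fixed-point argument of inverse shadowing [12,13].

**Lemma 1.** *Let $y_0,\dots,y_N\in\mathbb R^d$ be an orbit of a map $\Phi$ with $\|D^2\Phi\|\le c_2$ on the closed balls $\bar B(y_k,R)$. Suppose that $w_{k+1}=D\Phi(y_k)w_k+e_k$ has a linear solution operator $\mathcal G$ of norm at most $G$, and that $c_2GR\le1$.*

*Let $Y_0$ be the identity on $B_0=\bar B(y_0,R)$. For $k<N$, let $Y_{k+1}$ be continuous on $B_k$, with*
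$$|Y_{k+1}-\Phi\circ Y_k|\le \frac{R}{2G}\quad\text{on }B_k,$$
*and put $B_{k+1}=\{y\in B_k:|Y_{k+1}(y)-y_{k+1}|\le R\}$. Then $B_N$ is nonempty.*

*Proof.* Each $B_k$ is closed. By Tietze's theorem, $e_k=Y_{k+1}-\Phi\circ Y_k$ extends continuously to $B_0$ with the same bound. The remainder $Q_k(w)=\Phi(y_k+w)-y_{k+1}-D\Phi(y_k)w$ satisfies $|Q_k(w)|\le c_2R^2/2\le R/(2G)$ for $|w|\le R$. Hence
$$(w_k)_k\longmapsto\mathcal G\big((e_k(y_0+w_0)+Q_k(w_k))_k\big)$$
maps the product of the balls $|w_k|\le R$ continuously into itself. Take a Brouwer fixed point and put $y=y_0+w_0$. Then $y_{k+1}+w_{k+1}=\Phi(y_k+w_k)+e_k(y)$. Induction gives $Y_k(y)=y_k+w_k$ and $y\in B_k$ for all $k$. ∎

## 3 Problem statement

### 3.1 Flexible-joint robots and their virtual systems

We use the model of [1] for revolute joints, with constant damping and motor inertia and no motor potential. In velocity coordinates it reads
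$$\begin{aligned}M(q)\ddot q+(\mathcal C(q,\dot q)+D)\dot q+g(q)&=K(\theta-q),\\ J\ddot\theta+D_m\dot\theta+K(\theta-q)&=u.\end{aligned}\tag{2}$$
Here $q,\theta\in\mathbb R^n$ are the link and motor angles, and $x=(q,\dot q,\theta,\dot\theta)$. The inertia $M>0$ and the gravity torque $g$ are smooth and $2\pi$-periodic in each angle. The Coriolis matrix $\mathcal C$ is given by the Christoffel symbols, so $\dot M-2\mathcal C$ is skew-symmetric. The matrices $J,K>0$ and $D,D_m\ge0$ are constant and symmetric.

The first equation expresses $\theta$ through $q,\dot q,\ddot q$. Thus $x$ and the 3-jet $(q,\dot q,\ddot q,\dddot q)$ determine each other, and every smooth link motion is produced by an input.

The virtual system of [1], with state $\hat x$ and parameter $x$, is
$$\begin{aligned}M(q)\ddot{\hat q}+(\mathcal C(q,\dot q)+D)\dot{\hat q}+g(\hat q)&=K(\hat\theta-\hat q),\\ J\ddot{\hat\theta}+D_m\dot{\hat\theta}+K(\hat\theta-\hat q)&=\hat u.\end{aligned}\tag{3}$$
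A virtual feedback $\hat u(\hat x,x,t)$ is applied to the robot as $u=\hat u(x,x,t)$.

Let $h(M)$ be the topological entropy of the geodesic flow of $M$ on the unit tangent bundle of $\mathbb T^n$. For $n\ge2$, Contreras [17] proves that $h(M)>0$ on a $C^2$-open and dense set of smooth metrics.

### 3.2 The cost of contraction

Fix a rate $\beta>0$ and a reference $q_d$ that is bounded together with all its derivatives. For $v\ge2$, consider the convex set of initial states
$$\mathcal X_v=\{x:\ |q|_\infty,|\theta|_\infty\le2\pi,\ \ |\dot q|,|\dot\theta|\le v\}.$$
Constants $c,C>0$, and those in $O(\cdot)$, are independent of $v$ and may change from line to line.

**Definition 1.** A *strategy* assigns a measurable, locally bounded input to each $x_0\in\mathcal X_v$. Its *peak torque* and *sensitivity* are
$$U=\sup_{x_0,\,t\ge0}|u(t;x_0)|,\qquad L=\sup_{x_0^1\ne x_0^2,\ t\ge0}\frac{|x(t;x_0^1)-x(t;x_0^2)|}{|x_0^1-x_0^2|}.$$
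It is *continuous* if $x_0\mapsto x(t;x_0)$ is continuous for each $t$.

Every well-posed deterministic controller, with any rule for initializing its internal state, defines a strategy. A strategy that is not continuous has $L=\infty$.

**Definition 2.** A family of smooth feedbacks indexed by $v$ is *polynomially contractive* if there are $p$ and metrics $\Pi_v(x,t)$ such that, along all solutions starting in $\mathcal X_v$,
$$v^{-p}I\le\Pi_v\le v^pI,\qquad \frac{d}{dt}(\delta x^\top\Pi_v\delta x)\le-2\beta\,\delta x^\top\Pi_v\delta x.\tag{4}$$
A family of virtual feedbacks is *polynomially virtually contractive* if the same holds for the closed loop of (3), with $x$ as parameter, whenever $x(0),\hat x(0)\in\mathcal X_v$.

Uniformly bounded metrics are a special case. Allowing powers of $v$ also admits metrics built from momenta or from linearizing coordinates. Integrating (4) along a segment in $\mathcal X_v$ shows that polynomial contraction implies $L\le v^p$.

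**Problem.** Determine how fast $U$ must grow with $v$ under polynomial contraction, and compare this with polynomial virtual contraction.

## 4 Torque bounds and controller design

### 4.1 The lower bound

The links move on the time scale $1/v$ under Coriolis torques of order $v^2$. To compete with these torques, the motors must wind the springs by $v^2$ within that time, which suggests the exponent four. We must show that smaller inputs cannot regularize the motion, however they are chosen.

#### Step 1: The force available in fast time

Put $s=vt$, let primes denote $d/ds$, and write $\xi=(q,q')$. The link equation becomes
$$M(q)q''+\mathcal C(q,q')q'=f,\qquad f=v^{-2}\big[K(\theta-q)-D\dot q-g(q)\big].\tag{5}$$

**Lemma 2.** *If $x_0\in\mathcal X_v$ and $|u|\le U$, then for $0\le t\le1$,*
$$|\dot\theta|\le C(v+Ut),\qquad|\theta-q|\le C(v+Ut^2),\qquad|\dot q|\le C(v+Ut^3).$$
*Consequently $|f(s)|\le C(v^{-1}+Us^2v^{-4})$ for $0\le s\le v$.*

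*Proof.* Let $H$ be the sum of the kinetic and spring energies. Then $\dot H\le\dot\theta^\top u-\dot q^\top g\le C(U+1)\sqrt H$, so $|\dot q|+|\dot\theta|\le C(v+Ut)$. Integration gives the second bound. The link kinetic energy $T$ satisfies $\dot T\le C(|\theta-q|+1)\sqrt T$, which gives the third. Substitution in (5) bounds $f$. ∎

#### Step 2: Counting controlled motions

**Theorem 1.** *Suppose $h(M)>0$. There is $\rho>0$ with the following property. For every $a\in(0,1]$ and $p>0$ there are $v_0$ and $C$ such that, for $v\ge v_0$, every continuous strategy with $U\le v^{4-a}$ has two solutions starting in $\mathcal X_v$ with*
$$|x^1(0)-x^2(0)|\le v^{-p},\qquad |x^1(t)-x^2(t)|\ge\rho\quad\text{for some }t\le C\frac{\log v}{v}.$$
*In particular, for $v\ge v_0$ every strategy with $U\le v^{4-a}$ has $L\ge\rho v^p$.*

*Proof.* Let $\Phi$ be the time-one map of (5) with $f=0$. Choose a positive energy level on which $|q'|\le\frac12$. The flow on this level is a constant time change of the unit-speed flow, so it has positive entropy. Take $\nu,h,\rho,\Gamma_0$ from (F1), and set
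$$A=\frac{2n(p+2)}{h},\qquad \eta=\frac{a}{4A},\qquad N=\lceil A\log v\rceil.$$
Fix $\Gamma\subset\Gamma_0$ of positive measure on which $C_\eta$ is bounded.

Choose a maximal subset of $\Gamma$ whose orbits are pairwise more than $3\rho$ apart at some time in $\{0,\dots,N\}$. The corresponding sets $B_N(y,3\rho)$ cover $\Gamma$, so the subset has at least $\nu(\Gamma)e^{hN}$ points. Lift these points to $[-\pi,\pi]^n\times\mathbb R^n$. Lifting does not decrease the separation.

By (1), each of their orbits has a solution operator of norm at most
$$G=CNv^{a/4}.$$
By periodicity, $D^2\Phi$ is bounded by some $c_2$ within distance one of the energy level. Put $R=1/(c_2G)$, so that $R\le\rho$ for large $v$.

To link data $\xi_0=(q_0,q_0')$ associate the initial state
$$x_0=(q_0,\,vq_0',\,q_0,\,vq_0').\tag{6}$$
It lies in $\mathcal X_v$ when $\xi_0$ is within $R$ of a chosen point. Let $Y_k(\xi_0)=\xi(k)$ be the link state produced by the strategy at $s=k$. This map is continuous.

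Lemma 2 gives $|f|\le CN^2v^{-a}$ on $[0,N]$. Gronwall's inequality over one unit of time therefore gives, on the sets $B_k$ of Lemma 1,
$$|Y_{k+1}-\Phi\circ Y_k|\le CN^2v^{-a}.$$
On the other hand, $R/(2G)\ge cN^{-2}v^{-a/2}$. Thus Lemma 1 applies for large $v$, and each chosen free orbit is followed within $\rho$, at all integer times up to $N$, by a controlled motion.

We obtain at least $\nu(\Gamma)v^{2n(p+2)}$ controlled motions, any two of which are at least $\rho$ apart at some $s\le N$. Their initial data lie in a fixed bounded subset of $\mathbb R^{2n}$. Two of these data are therefore within $Cv^{-p-2}$ of each other. By (6), their initial states are within $Cv^{-p-1}\le v^{-p}$. Finally, $|x^1-x^2|\ge|\xi^1-\xi^2|$. ∎

The theorem does not assume that the strategy tracks anything. It also holds, with a smaller $\rho$, in the momentum coordinates of [1], because $q'$ is bounded at the states used in the proof.

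#### Step 3: Consequences for contraction based control

**Corollary 1.** *If $h(M)>0$, every polynomially contractive family satisfies*
$$\liminf_{v\to\infty}\frac{\log U}{\log v}\ge4.$$

*Proof.* Such a family has $L\le v^p$. Apply Theorem 1 with $p+1$. ∎

**Corollary 2.** *Suppose $h(M)>0$. Take a controller of [1, Proposition 1] with fixed constant matrices $\Pi_\ell,\Pi_m,K_{\ell d},K_{md}$, and with functions $\phi_\ell,\phi_m$ whose derivatives of all positive orders are bounded. Then its sensitivity on $\mathcal X_v$ grows faster than every power of $v$.*

*Proof.* Saturate the controller at $v^{7/2}$, which gives a continuous strategy. For $t\le C\log v/v$, Lemma 2 gives
$$\dot q=O(v),\qquad\theta-q=O(v^2),\qquad\dot\theta=O(v^3),\qquad q=O(\log v).$$
The link equation then gives $\ddot q=O(v^2)$ and $\dddot q=O(v^3)$.

The link control $u_\ell$ of [1] is affine in $\dot q$. Its coefficients are functions of $(q,t)$ that are $O(1+|q|)$ together with their derivatives. The magnitude of the motor control is at most a constant times
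$$1+|q|+|\dot q|+|\ddot q|+|\theta-q|+|\dot\theta|+|u_\ell|+|\dot u_\ell|+|\ddot u_\ell|=O(v^3\log v).$$
For large $v$ the saturation is therefore inactive on this interval. The two solutions supplied by Theorem 1 thus solve the unsaturated loop up to their time of separation. ∎

Both nonlinear designs tested in [1] have the form required in Corollary 2.

### 4.2 Controller design

**Theorem 2.** *For every robot (2), every $\beta>0$ and all large $v$, there are smooth feedbacks with gains depending on $v$, under which $q$ converges to $q_d$ at rate $\beta$, of each of the following kinds:*

*(a) a polynomially virtually contractive family with $U=O(v^3)$;*

*(b) a polynomially contractive family with $U=O(v^4)$.*

*Proof of (a).* We follow the v-CBC procedure of [1], with the sliding variable of [4] and a cascaded motor loop as in [3]. The additional ingredient is the gain schedule
$$\kappa(t)=1+ve^{-2\beta t},\qquad\lambda(t)=\beta/\kappa(t).$$
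Define
$$\tilde q=\hat q-q_d,\qquad r=\dot q_d-\lambda\tilde q,\qquad\sigma=\dot{\hat q}-r,$$
$$\tau=M(q)\dot r+(\mathcal C(q,\dot q)+D)r+g(\hat q)-\kappa\tilde q-2\beta M(q)\sigma,$$
$$z_1=K(\hat\theta-\hat q)-\tau,\qquad z_2=z_1+\dot z_1/v.$$
Apply
$$\hat u=J\big[\ddot{\hat q}+K^{-1}(\ddot\tau-2v\dot z_1-v^2z_1)\big]+D_m\dot{\hat\theta}+K(\hat\theta-\hat q).\tag{7}$$
Only link derivatives up to order three occur, so the link equations express (7) as a function of $(\hat x,x,t)$. The errors satisfy
$$\dot{\tilde q}=-\lambda\tilde q+\sigma,\qquad M\dot\sigma+(\mathcal C+D+2\beta M)\sigma+\kappa\tilde q=z_1,$$
$$\dot z_1=v(z_2-z_1),\qquad\dot z_2=-vz_2.$$

*Virtual contraction.* Let $2V=\kappa|\tilde q|^2+\sigma^\top M\sigma+|z_1|^2+|z_2|^2$. Since $\dot\kappa/2-\kappa\lambda=-\beta\kappa$, for large $v$ we have
$$\dot V\le-\beta\kappa|\tilde q|^2-2\beta\sigma^\top M\sigma+\sigma^\top z_1-\tfrac v2(|z_1|^2+|z_2|^2)\le-2\beta V.$$
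Taking $\hat x=x$ proves tracking. For a fixed parameter trajectory $x$, the error equations are linear, so their variations satisfy the same inequality.

If $x(0),\hat x(0)\in\mathcal X_v$, then initially $\tilde q,r,\dot r=O(1)$, $\sigma,\tau=O(v)$ and $\dot\tau=O(v^2)$. Hence $V(0)=O(v^2)$, and the actual and virtual states remain polynomially bounded in $v$.

The Jacobian of $\hat x\mapsto(\tilde q,\sigma,z_1,z_2)$ is block triangular, with diagonal blocks $I,I,K,K/v$. Its remaining entries are polynomially bounded along these solutions, and hence so is its inverse. Pulling back $V$ gives (4) for the virtual system.

*Torque.* Take $\hat x=x$ and put $w=1+ve^{-\beta t}$. Then
$$1\le\kappa\le w\le2v,\qquad w^2\le2v\kappa,\qquad \tilde q,\ \dot q,\ \sigma,\ z_1,\ z_2=O(w).$$
The derivatives of $\kappa$ are $O(\kappa)$, and those of $\lambda$ are $O(1/\kappa)$. Therefore $r,\dot r=O(w/\kappa)$, which is both $O(w)$ and $O(v/w)$. Also $\dot z_1=O(vw)$ and $\ddot z_1=O(v^2w)$.

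Using the formula for $\tau$ and the link equation alternately, we obtain in turn
$$\tau,\ \ddot q,\ \ddot r,\ \dot{\mathcal C}=O(w^2),\qquad\dot\tau=O(vw),\qquad\dddot q,\ \dddot r,\ \ddot{\mathcal C}=O(vw^2).$$
In $\ddot\tau$, the term $\ddot{\mathcal C}r$ is $O(vw^2\cdot v/w)=O(v^2w)$, and all other terms are $O(vw^2)$. Since $\theta=q+K^{-1}(\tau+z_1)$, the motor equation gives $u=O(v^3)$.

*Proof of (b).* We use feedback linearization [2] with high gain. Put
$$\tilde q=q-q_d,\qquad z_1=\dot{\tilde q}+2\beta\tilde q,\qquad z_2=z_1+\dot z_1/v,\qquad z_3=z_2+\dot z_2/v,$$
and choose $u$ so that $\dot z_3=-vz_3$. For $2V=|\tilde q|^2+\sum|z_i|^2$ and large $v$,
$$\dot V\le-2\beta|\tilde q|^2+\tilde q^\top z_1-\tfrac v4\textstyle\sum|z_i|^2\le-2\beta V.$$
These error equations are linear with constant coefficients, so variations of the actual state obey the same inequality.

On $\mathcal X_v$ we have $\ddot q=O(v^2)$ and $\dddot q=O(v^3)$, so $V(0)=O(v^2)$. It follows that $q^{(j)}=O(v^j)$ for $1\le j\le4$ at all times, and (2) gives $u=O(v^4)$. The Jacobian of $x\mapsto(\tilde q,z_1,z_2,z_3)$ is block triangular with diagonal blocks $I,I,M^{-1}K/v,M^{-1}K/v^2$. It and its inverse are polynomially bounded, which proves (4). ∎

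When $h(M)>0$, the optimal torque exponent for polynomial contraction is therefore exactly four, while that for polynomial virtual contraction is at most three.

### 4.3 Planned inputs

Planned inputs show that the factor $v^{-o(1)}$ in the lower bound cannot be dropped for general strategies. For a curve $\gamma$, write $d[\gamma]=M(\gamma)\gamma''+\mathcal C(\gamma,\gamma')\gamma'$.

**Lemma 3.** *Let $1\le S\le v$ and $L_0\ge1$. Suppose that to each $\xi_0=(q_0,q_0')$ with $|q_0|_\infty\le2\pi$ and $|q_0'|\le1$ there corresponds a smooth curve $\gamma$ on $[0,S]$ such that, uniformly:*

- *its derivatives of orders one to four are $O(1)$;*
- *$(\gamma,\gamma')(0)=\xi_0+O(1/v)$, and $d[\gamma]=O(1/v)$ in $C^2$;*
- *its 3-jet at each time is $L_0$-Lipschitz in $\xi_0$.*

*Then some strategy has $U=O(v^4/S)$, $L\le v^CL_0$, and $q(t)=q_d(t)$ for $t\ge2$.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals the identity near zero and vanishes on $[1,\infty)$. The curve $\bar q(s)=\gamma(S\chi(s/S))$ runs along $\gamma$ and returns. It satisfies
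$$d[\bar q]=\chi'^2\,d[\gamma]+S^{-1}\chi''M\gamma'=O(1/S)\quad\text{in }C^2.$$

For $x_0\in\mathcal X_v$, equation (5) gives $f(0),f'(0)=O(1/v)$. So the initial 3-jet prescribed by $x_0$, in fast time, differs from that of $\bar q$ by $O(1/v)$. Correct the difference by adding a cubic polynomial times a fixed cutoff that equals one near zero and vanishes for $s\ge1$. The bound on $d$ is preserved.

The corrected curve is constant for $t\ge1$. Interpolate it to $q_d$ during $1\le t\le2$ with a fixed smooth weight. Along the resulting motion,
$$K(\theta-q)=v^2d[q]+D\dot q+g,$$
so $u=O(v^4/S+v^3)$. The passages between $x$ and the 3-jet have polynomially bounded derivatives on the relevant sets. This gives the bound on $L$. ∎

Exact geodesics satisfy these hypotheses with $L_0=Ce^{CS}$, by Gronwall's inequality. We obtain the following.

**Corollary 3.** *For every robot (2) and $1\le S\le v$, there is a tracking strategy with $U=O(v^4/S)$ and $L\le v^Ce^{CS}$.*

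## 5 Evaluation on planar arms

### 5.1 A three-link arm

Consider a planar serial arm with absolute link angles $\psi_j=q_1+\dots+q_j$ and wrist position $Z=\ell_1e^{i\psi_1}+\ell_2e^{i\psi_2}$. Its kinetic energy is
$$T=T_a+\tfrac12I_3\dot\psi_3^2+\epsilon\operatorname{Re}\Big(\overline{\dot Z}\,\frac{d}{dt}e^{i\psi_3}\Big),\qquad T_a=\tfrac12(I_1\dot\psi_1^2+I_2\dot\psi_2^2)+b\cos q_2\,\dot\psi_1\dot\psi_2.\tag{8}$$
Here $\epsilon$ is the mass of the third link times the offset of its centre of mass from the wrist. Salnikov [18] studied the nonintegrability of the free triple pendulum numerically. We obtain a horseshoe by the reduction and Melnikov method of Holmes and Marsden [19].

**Theorem 3.** *Fix $\ell_1,\ell_2,I_1,I_2,I_3,b>0$ with $b^2<I_1I_2$. For every sufficiently small $\epsilon\ne0$, the inertia (8) has $h(M)>0$. Moreover, for any robot (2) with this inertia and all large $v$, every strategy whose torque is bounded by a number $U\ge v$ satisfies*
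$$L\ge\frac cv\exp\!\Big(c\,\big(v^4/U\big)^{1/3}\Big).\tag{9}$$

*Proof.* **The unperturbed loop.** Free motion conserves $T$ and the angular momentum $\mu=\partial T/\partial\dot q_1$. Put $\mu_a=\partial T_a/\partial\dot q_1$ and $I_a(q_2)=I_1+I_2+2b\cos q_2$. Then
$$T_a=\frac{\mu_a^2}{2I_a}+\frac m2\dot q_2^2,\qquad m=\frac{I_1I_2-b^2\cos^2q_2}{I_a}>0.$$

For $\epsilon=0$, both $\mu_a$ and $\omega=\dot\psi_3$ are constant. Take $\mu_a=I_a(\pi)$. On the cylinder $y=(q_2,\dot q_2)$, the point $(\pi,0)$ is a hyperbolic saddle. It has a homoclinic loop in the zero set of
$$F=T_a-\frac{\mu_a^2}{2I_a(\pi)}.$$

Along the loop, $\dot\psi_1,\dot\psi_2\to1$ exponentially. Writing $Z=e^{it}W(t)$, we see that $\dot W$ decays exponentially at both ends. It is not identically zero, because $|W|$ varies from $|\ell_1-\ell_2|$ to $\ell_1+\ell_2$. Thus
$$\mathcal A(\omega)=\int_{\mathbb R}\dot W(t)e^{-i(\omega-1)t}dt$$
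is real analytic and not identically zero. Choose $\omega>1+\sup|\dot\psi_2|$ with $\mathcal A(\omega)\ne0$.

Near the closure of this loop we have $\dot q_3>0$, and at $\epsilon=0$,
$$\frac{\partial(T,\mu)}{\partial(\mu_a,\omega)}=I_3\Big(\frac{\mu_a}{I_a}-\omega\Big)\ne0.$$
So $(q_1,y,q_3,T,\mu)$ are coordinates there for small $\epsilon$. Fix $T,\mu$ at their values on the loop and use $q_3$ as time. This gives a periodic planar equation for $y$, smooth in $\epsilon$. At $\epsilon=0$ it is autonomous with first integral $F$, and along the loop
$$\frac{\partial F}{\partial\dot q_2}=m\dot q_2\,\frac{\omega-1}{\omega-\mu_a/I_a}\ne0.$$

**The splitting.** The last term of (8) acts on the first two links as the wrist force
$$\mathbf f=-\epsilon\frac{d^2}{dt^2}e^{i\psi_3}=\epsilon\omega^2e^{i\psi_3}+O(\epsilon^2).$$
Its power and moment give $\dot T_a=\operatorname{Re}(\bar{\mathbf f}\dot Z)$ and $\dot\mu_a=\operatorname{Re}(\bar{\mathbf f}\,iZ)$. With $\psi_3=\omega t+\alpha$, the first-order term of $\dot F$ has the following integral along the loop:
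$$\omega^2\int_{\mathbb R}\operatorname{Re}\big(e^{-i\psi_3}(\dot Z-iZ)\big)dt=\omega^2\operatorname{Re}\big(e^{-i\alpha}\mathcal A(\omega)\big).$$
This is the Melnikov function. The dependence of $F$ on $\epsilon$ in our coordinates only adds the derivative of a function that vanishes at the saddle, so it does not affect the integral.

The zeros in $\alpha$ are simple. By Melnikov's theorem [19; 20, §4.5], the period map $\mathcal P$ has a transverse homoclinic point for all small $\epsilon\ne0$. By the Smale–Birkhoff theorem [14], it has a compact hyperbolic invariant set $\Lambda$, whose trajectories stay in the coordinate region, containing a full two-shift for a power of $\mathcal P$. The return times are bounded, so $h(M)>0$. Also, for some $h,\rho>0$ and every $N$, the set $\Lambda$ contains at least $ce^{hN}$ orbits that are pairwise $3\rho$-separated within $N$ steps.

**The controlled motions.** Rescale time so that $|q'|\le\frac12$ on this energy level. We may assume $L<\infty$. Put
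$$N=\big\lfloor c_1(v^4/U)^{1/3}\big\rfloor,\qquad S=C_1N,$$
where $C_1$ is twice the largest return time and $c_1$ will be small. If $N$ is below a fixed constant, (9) follows from $L\ge1$.

Since $U\ge v$, we have $S\le C_1c_1v\le v$. Lemma 2 gives
$$\int_0^S|f|\,ds\le C\Big(\frac Sv+\frac{US^3}{v^4}\Big)\le Cc_1.$$
In fast time, $|(\sqrt T)'|+|\mu'|\le C|f|$. Hence $T$ and $\mu$ change by at most $Cc_1$ on $[0,S]$.

Use initial states (6) with $q_1=q_3=0$, the fixed values of $T,\mu$, and variable $y=(q_2,q_2')$. Lift $\mathcal P$ to the plane, starting each reference orbit with $|q_2|\le\pi$. Let $Y_k(y)$ be the value of $(q_2,q_2')$ when $q_3$ first reaches $2\pi k$.

Fix a small $R\le\rho$. On the set $B_k$ of Lemma 1, Gronwall's inequality shows that the controlled motion follows a free one within $Cc_1$ during the next turn of $q_3$. For small $c_1$, that turn is completed within time $C_1$, with $q_3'\ge c$. By transversality of the crossing, $Y_{k+1}$ is continuous, and
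$$|Y_{k+1}-\mathcal P\circ Y_k|\le Cc_1.$$
On $\Lambda$ the bound $G$ is independent of $N$. So Lemma 1 applies with fixed $R$ and $c_1$.

We obtain $ce^{hN}$ controlled motions, indexed by points of a bounded planar set. Two of them start within $Cve^{-hN/2}$ of each other in $\mathcal X_v$ and satisfy $|Y_k^1-Y_k^2|\ge\rho$ for some $k\le N$.

Let their crossing times be $s_1\le s_2$, and put $\Delta=|\xi^1(s_1)-\xi^2(s_1)|$. Since $q_3'\ge c$ along the second motion, $s_2-s_1\le C\Delta$. Since $\xi'$ is bounded, $\rho\le C\Delta$. Therefore $L\ge cv^{-1}e^{hN/2}$, which proves (9). ∎

Transverse intersections persist under perturbation, so the conclusion holds on an open set of arm parameters. Combining (9) with Corollary 3 for $S=\log v$ gives the following.

**Corollary 4.** *For an arm as in Theorem 3 and every sufficiently large fixed $p$, the infimum $U_*$ of the peak torques of tracking strategies with $L\le v^p$ satisfies, for large $v$,*
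$$c\,\frac{v^4}{\log^3v}\le U_*\le C\,\frac{v^4}{\log v}.$$
*Every strategy with $U=O(v^3)$ has $L\ge\exp(cv^{1/3})$ for large $v$.*

The last statement applies to the controller (7). Its virtual system contracts in a polynomially conditioned metric, while the actual robot amplifies some initial differences by $\exp(cv^{1/3})$.

### 5.2 Two-joint arms

The inertia of the experimental arm in [1] depends only on $q_2$, as does that of any serial arm with two revolute joints. The planar arm has an unstable free rotation with the elbow folded. The next result shows that such instability alone does not give the conclusion of Theorem 1.

**Proposition 1.** *If $n=2$ and $M$ depends only on $q_2$, there are tracking strategies with $U=O(v^3)$ and $L\le v^C$.*

*Proof.* We verify the hypotheses of Lemma 3 with $S=v$. In the variables $q_1$, $y=(q_2,q_2')$ and $\mu=M_{11}q_1'+M_{12}q_2'$, the geodesic equations are
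$$\mu'=0,\qquad y'=X_\mu(y),\qquad q_1'=(\mu-M_{12}y_2)/M_{11}.$$
The planar field $X=X_\mu$ preserves the energy and the area form $m\,dy_1dy_2$, where $m=\det M/M_{11}$. Replace it by
$$\tilde X=\varphi X,\qquad\varphi=\frac{|X|^2}{|X|^2+v^{-2}},$$
and let $\gamma=(q_1,y_1)$ along the modified flow. Energy is still conserved, so the orbits stay in a compact set modulo periodicity.

We have $\tilde X-X=v^{-1}\Psi(\zeta)$, where $\zeta=vX$ and $\Psi(\zeta)=-\zeta/(1+|\zeta|^2)$. Along orbits, $\zeta'=\varphi\,DX\,\zeta$. As functions of $\zeta$, both $\Psi$ and $\varphi$ have $j$-th derivatives $O((1+|\zeta|)^{-j})$. Induction gives $|\zeta^{(j)}|\le C_j|\zeta|$, so all time derivatives of $\Psi(\zeta)$ are bounded. This proves the first two hypotheses.

For the third, note that $D\tilde X$ and $\partial_\mu\tilde X$ are bounded independently of $v$. Along a nonconstant planar orbit,
$$\big|(|X|^{-2})'\big|\le C\varphi/|X|^2\le Cv^2.$$
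Since $|X|$ is bounded, the ratio of its values at any two times in $[0,v]$ is at most $v^C$. The same then holds for $|\tilde X|$ and $\varphi$.

The linearized planar flow transports $\tilde X$ and preserves the area form $(m/\varphi)\,dy_1dy_2$. In the orthonormal frame aligned with $X$, the variational equation is therefore triangular with bounded coefficients, and both diagonal entries of its transition matrix are at most $v^C$.

Variation of constants bounds the off-diagonal entry, then the derivative with respect to $\mu$, and then the variation of $q_1$, by powers of $v$. These bounds extend to the equilibria by continuity. Finally, $\gamma',\gamma'',\gamma'''$ are functions of $(y,\mu)$ with polynomially bounded derivatives. Thus $L_0\le v^C$. ∎

These strategies are planned from the initial state. We do not claim that they arise from a static contracting feedback.

## 6 Conclusions

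For robots (2) whose link inertia has positive entropy, the virtual contraction of [1] cannot be upgraded to actual contraction, in a polynomially conditioned metric, with any torque exponent below four. The exponent four is attained, and virtual contraction needs at most three. Among serial revolute arms, the quartic lower bound for polynomial sensitivity first occurs with three joints.

These results are asymptotic in the initial speed and use the linear spring model. We have not determined the least exponent for virtual contraction, the exact power of the logarithm in Corollary 4, or the behaviour of general inertia matrices with zero entropy.
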